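# Few Policies, Many Runs: The Price of a Compact Portfolio in Multi-Objective LLM Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A small portfolio of large language models (LLMs) can serve users who weight $d$ rewards differently. We study how closely black-box fine-tuning can approach the *best* portfolio of a prescribed size $K\ge2$. Suppose some $K$ policies serve every weight vector within an additive gap $\delta$. For every constant $\gamma>0$, we find $K$ policies with gap $2\delta+\gamma$ using $d^{O(\log K)}$ fine-tuning runs. The factor $2$ is optimal: improving it takes $e^{\Omega(d)}$ runs, already for $K=2$. We then determine how runs can be exchanged for deployed policies. With a budget of $Q$ runs, any fixed factor between $1$ and $2$ requires $(d/\log Q)^{\Theta(\log K)}$ policies, and this many suffice. This holds for budgets from quasi-polynomial to nearly exponential. For unregularized objectives we also find the multiplicative threshold. If $K$ policies secure a fraction $\rho$ of every user's optimum, the threshold for polynomially many runs is $\rho\max\{\rho,1/K\}$.

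## 1 Introduction

A provider that aligns an LLM to several rewards cannot maintain a separate model for each way of weighting them. Kim et al. (2026) propose deploying a *portfolio*, a small set of policies containing a near-optimal one for every weight vector. Their algorithm PALM calls a policy oracle, such as a fine-tuning routine, on part of a grid of weights and then prunes the results. Its size and number of calls are bounded by the size of the grid, which is exponential in the number $d$ of rewards.

Their experiments suggest a different problem. They fix the number $K$ of deployed policies, train more than $K$, and compare the resulting gap with those of other portfolios of size $K$. The natural benchmark is the best portfolio of that size. Its members, however, need not be optimal for any weight vector that one would think to try. This leads to our question:

> *If $K$ policies can serve every user well, how close can black-box fine-tuning come to them, and how many extra runs or extra policies does it take to come closer?*

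The answer rests on an error that is paid twice. Suppose $K$ policies approximate the achievable trade-offs within $\delta$. Then sparse weight vectors reveal those trade-offs, but only within the same $\delta$. Compressing what was revealed into $K$ policies loses another $\delta$.

We prove three main results. First, this doubled gap is achievable with few calls, for any nonnegative convex regularizer. Second, no subexponential number of calls removes a constant part of the second loss while keeping $K$ policies. Third, a larger portfolio removes almost all of that loss, and we determine how large it must be. For constants $\delta\le1/3$ and $\gamma\le\delta/2$, the results are as follows.

| Additive gap | Portfolio size | Oracle calls | Result |
|---|---|---|---|
| $2\delta+\gamma$ | $K$ | $d^{O(\log K)}$ suffice | Theorem 3.2 |
| $2\delta-\gamma$ | $K$ (fixed) | $e^{\Omega(d)}$ are necessary | Theorem 3.6 |
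| Between $\delta+\gamma$ and $2\delta-\gamma$ | $(d/\log Q)^{\Theta(\log K)}$ | $Q$ | Corollary 3.10 |

Up to the constant in the exponent, a factor of $1.99$ therefore costs as much as a factor of $1.01$.

## 2 Related work

**Portfolios.** Gupta et al. (2023) introduced portfolios with approximation guarantees for facility location. We use the LLM formulation and the oracle of Kim et al. (2026). Compton et al. (2026) improve the worst-case size of approximate Pareto sets of convex sets. These bounds do not compare a portfolio with the best one of its size. Engelen et al. (2026) study that optimum for explicitly given robust Markov decision processes and classify its computational complexity. We instead count oracle calls and determine an approximation threshold.

**Small approximate Pareto sets.** The closest question is the "dual problem" of finding the best $K$ points to represent a Pareto set. With an oracle for approximate domination, Vassilvitskii and Yannakakis (2005) approximate the optimal ratio arbitrarily well for two objectives. Diakonikolas and Yannakakis (2009) obtain its ninth power for three. Portfolios for linear scalarization correspond to *convex* Pareto sets (Diakonikolas and Yannakakis, 2008). For these, Daskalakis et al. (2016) bound the number of weighted-sum calls with two objectives, and Helfrich et al. (2023) give algorithms for any fixed number of objectives. Our bounds let $d$ grow. To our knowledge, neither the optimal factor nor the trade-off between calls and size was known in this regime.

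**Learning polytopes.** Bhattacharyya et al. (2023) learn a $K$-vertex polytope to constant Euclidean accuracy from an optimization oracle with error $O(1/\sqrt d)$. Our oracle is exact, but the achievable set is only within a constant distance of a $K$-vertex polytope, in a one-sided $\ell_\infty$ sense.

**Techniques.** Several ingredients are standard.

- Lemma 3.3 combines sparsification by sampling (Althöfer, 1994; Lipton et al., 2003) with the corner weights of Roijers et al. (2015).
- Lemma 3.4 is multiplicative weights (Freund and Schapire, 1999), used as in Syed and Schapire (2007). Its KL part is in the spirit of the dualization of Huang et al. (2024).
- Hiding a random partition is a familiar source of query lower bounds (Mirrokni et al., 2008).
- Our second algorithm eliminates hypotheses as in Littlestone (1988). Its conditioning step resembles the posterior resampling argument of Jung et al. (2020).

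## 3 Competing with the best portfolio

### 3.1 Problem setup

There are $d\ge2$ reward functions with values in $[0,1]$. Let $r(\pi)\in[0,1]^d$ be the vector of expected rewards of a policy $\pi\in\Pi$. For $w$ in the probability simplex $\Delta_d$, put
$$J_w(\pi)=w\cdot r(\pi)-f(\pi),\qquad \mathrm{opt}_w=\max_{\pi\in\Pi}J_w(\pi).$$
We assume that $\Pi$ is closed under mixtures and that the regularizer $f$ is convex and nonnegative. Examples are $f=0$ and $f=\beta\,\mathrm{KL}(\cdot\|\pi_{\rm ref})$. Like Kim et al. (2026), we assume $\mathrm{opt}_w\ge0$. Thus $\mathrm{opt}_w$ lies in $[0,1]$ and is convex in $w$. No upper bound on $f$ is needed.

The *profile* of $\pi$ is $a(\pi)=r(\pi)-f(\pi)\mathbf 1$, so that $J_w(\pi)=w\cdot a(\pi)$. The profile of a mixture is at least the corresponding average of profiles. Inequalities between vectors are coordinatewise.

An *oracle call* at $w$ returns an optimal policy $\pi_w$ and its profile. Algorithms have no other access to the instance. They may output mixtures of the policies they receive, and a mixture counts as one policy (see Remark 3.5).

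**Definition 3.1 (Portfolio).** For $\varepsilon,\delta\in[0,1]$, let $\phi(t)=(1-\varepsilon)t-\delta$. A finite set $P\subseteq\Pi$ is an *$(\varepsilon,\delta)$-approximate portfolio* if
$$\max_{\pi\in P}J_w(\pi)\ge\phi(\mathrm{opt}_w)\qquad\text{for all }w\in\Delta_d.$$
An instance with such a portfolio of size at most $K$ is a *$(K,\varepsilon,\delta)$-instance*. The *additive gap* of $P$ is $\max_w(\mathrm{opt}_w-\max_{\pi\in P}J_w(\pi))$.

Call a vector *flat* if any two of its coordinates differ by at most $1$. All profiles are flat. Let $\mathcal F$ be the compact convex set of flat vectors in $[-2,1]^d$. A policy with $J_w(\pi)\ge\phi(\mathrm{opt}_w)\ge-1$ for some $w$ has its profile in $\mathcal F$. After discarding unused members and allowing repetitions, every $(K,\varepsilon,\delta)$-instance therefore has $p_1,\dots,p_K\in\mathcal F$ with
$$\phi(\mathrm{opt}_w)\le\max_j w\cdot p_j\le\mathrm{opt}_w\qquad\text{for all }w\in\Delta_d.\tag{1}$$

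Throughout, $K\ge2$. Given an accuracy $\eta\in(0,1)$, we write
$$S=\left\lceil\frac{\ln K}{2\eta^2}\right\rceil,\qquad G=\{v\in\Delta_d:Sv\in\mathbb Z^d\},\qquad G_K=\{v\in G:|\operatorname{supp}v|\le K\}.$$
These grids satisfy $|G|\le d^S$ and $|G_K|\le(dS)^K$.

**Goal.** We want to know which guarantees are possible on all $(K,\varepsilon,\delta)$-instances with $Q$ calls and $M$ output policies. We count calls only. The computation between calls may take exponential time.

### 3.2 Portfolio algorithm

FitPortfolio has three stages. It queries a sparse grid, fits $K$ vectors to the observed optimal values, and converts each vector into a policy. The fitted vectors need not be profiles of any policy.

---

**Algorithm 1:** FitPortfolio$(K,\varepsilon,\gamma)$

1. Set $\eta=\gamma/3$ and call the oracle at every $v\in G_K$.
2. Find $q_1,\dots,q_K\in\mathcal F$ and the smallest $\hat\delta\ge0$ such that
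$$(1-\varepsilon)\mathrm{opt}_v-\hat\delta\le\max_j v\cdot q_j\le\mathrm{opt}_v\qquad\text{for all }v\in G_K.$$
3. For each $j$, let $(\sigma_j,u_j)=$ Realize$((1-\varepsilon)q_j,\eta)$. Return $\{\sigma_1,\dots,\sigma_K\}$.

**Realize$(q,\eta)$**

1. Set $T=\lceil2\eta^{-2}\ln d\rceil$.
2. For $t=1,\dots,T$, call the oracle at the weight vector $w_t$ with $w_{t,i}\propto\exp(-\eta\sum_{t'<t}x_{t',i})$, and set $x_t=a(\pi_{w_t})-q$.
3. Return the uniform mixture $\sigma$ of $\pi_{w_1},\dots,\pi_{w_T}$, and a vector $u\in\{w_1,\dots,w_T\}$ minimizing $\mathrm{opt}_u-u\cdot q$.

---

**Theorem 3.2.** *Let $\gamma\in(0,1)$. On every $(K,\varepsilon,\delta)$-instance, FitPortfolio returns at most $K$ policies satisfying*
$$\max_jJ_w(\sigma_j)\ge\phi(\phi(\mathrm{opt}_w))-\gamma\qquad\text{for all }w\in\Delta_d.$$
*It makes at most $\min\{d^S,(dS)^K\}+O(K\gamma^{-2}\log d)$ calls, where $S=O(\gamma^{-2}\log K)$.*

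The algorithm is not given $\delta$. With $\varepsilon=0$, its additive gap is therefore at most twice that of the best size-$K$ portfolio, plus $\gamma$.

The proof uses two lemmas. All proofs are in Appendix A. The first lemma transfers information from the grid to the simplex. We apply it once to the fitted vectors and once to the unknown vectors in (1).

**Lemma 3.3 (Rounding).** *For any flat $x_1,\dots,x_K$ and any $w\in\Delta_d$, there is a random $v\in G_K$ with $\mathbb Ev=w$ and*
$$\mathbb E\max_j v\cdot x_j\le\max_j w\cdot x_j+\eta.$$

The second says that Realize nearly reaches its target, or else finds a weight vector that explains the shortfall.

**Lemma 3.4 (Realization).** *For flat $q$, the output of Realize$(q,\eta)$ satisfies*
$$a(\sigma)\ge q+(\mathrm{opt}_u-u\cdot q-\eta)\mathbf 1.\tag{2}$$
*If $f=\beta\,\mathrm{KL}(\cdot\|\pi_{\rm ref})$ with $\beta>0$, then also $a(\pi_u)\ge a(\sigma)-2\sqrt{\eta/\beta}\,\mathbf 1$.*

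**Remark 3.5 (Single fine-tuned models).** Under KL regularization, run Realize with accuracy $\min\{\eta/2,\beta\eta^2/16\}$. Then $\pi_u$ itself satisfies (2). In both of our algorithms, every deployed policy can thus be one model returned by the oracle. Each use of Realize then costs $O((\eta^{-2}+\beta^{-2}\eta^{-4})\log d)$ calls.

### 3.3 Optimality of the factor two

A user with $\mathrm{opt}_w=1$ is promised $\phi(1)$ by the benchmark and about $\phi(\phi(1))$ by Theorem 3.2. We now show that this loss is unavoidable, even for much larger portfolios.

**Theorem 3.6.** *Let $k\ge2$ and $s\ge1$ be integers with $k^s\le K$, and let $0<\varepsilon+\delta<1$. Put*
$$\alpha=\phi(1),\qquad b=\max\{\phi(\alpha),\alpha/k\},$$
*and let $0<\theta\le\alpha-b$. Consider a randomized algorithm that makes at most $Q$ calls and outputs at most $M$ policies. Suppose that on every $(K,\varepsilon,\delta)$-instance with $f=0$, with probability at least $1/2$, its portfolio gives value at least $b+\theta$ to all $w$ with $\mathrm{opt}_w=1$. Then*
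$$M\ \ge\ \left(\frac{\theta^4d}{1400\,\ln(4K(Q+1))}\right)^{\lceil\theta s/4\rceil}.\tag{3}$$

For $\varepsilon=0$, $\delta\le1/3$ and $k=2$, we have $b=1-2\delta$. Hence (3) applies, with $s=\lfloor\log_2K\rfloor$, to any algorithm with additive gap at most $2\delta-\theta$. If $M$, $K$ and $\theta$ are fixed, then $Q=e^{\Omega(d)}$. Appendix A.6 extends the bound to exact KL-regularized oracles with small $\beta$.

The hard instance has three kinds of policies. *Specialists* give value $1$ on a few coordinates and nothing elsewhere. *Generalists* form a good portfolio, but their strong coordinates follow a hidden coloring. *Decoys* beat the generalists on any query that is uncorrelated with the coloring. The oracle thus reveals only specialists and decoys, and any mixture of these serves few users well.

The term $\alpha/k$ in Theorem 3.6 is necessary, and it gives the multiplicative threshold a second regime.

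**Corollary 3.7 (Multiplicative gap).** *Fix $K$ and $\rho\in(0,1)$, and put $\rho^*=\rho\max\{\rho,1/K\}$. On $(K,1-\rho,0)$-instances with $f=0$, one can find $K$ policies that give every $w$ value at least $(\rho^*-\gamma)\mathrm{opt}_w$, using $(dK/\gamma)^{O(K)}$ calls. Guaranteeing any constant fraction above $\rho^*$ with $K$ policies takes $e^{\Omega(d)}$ calls.*

The exponent $\log K$ in Theorem 3.2 is also necessary, whatever the size of the output.

**Proposition 3.8.** *Let $t\ge1$ be an integer with $16^t\le K$ and $4t\le d$. Suppose an algorithm with $Q$ calls achieves additive gap below $3/4$, with probability at least $1/2$, on every $(K,0,0)$-instance. Then $Q+1\ge\frac12(d/(87t))^t$.*

### 3.4 Extension to larger portfolios

We now match (3). The algorithm keeps all plausible guesses for the unknown portfolio and realizes averages of these guesses. An average that cannot be realized refutes many guesses at once. With more calls, we can afford to average only over guesses that agree on a large set of coordinates. Each resulting policy then serves more users.

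Let $\eta=1/\lceil8/\gamma\rceil$, and choose an integer $\ell$ with $S\le\ell\le d$. Partition $[d]$ into at most $2dS/\ell$ blocks, each of size at most $\lceil\ell/S\rceil$. A *window* is a union of at most $S$ blocks. Each window has at most $2\ell$ coordinates, and there are at most $(2ed/\ell)^S$ windows.

A *hypothesis* is a tuple $h=(h_1,\dots,h_K)$ of vectors in $\mathcal F\cap\eta\mathbb Z^d$. Each coordinate takes one of $N=3/\eta+1$ values. Let $H$ be a set of hypotheses. For each window $I$ and index $j$, partition $H$ into *$(I,j)$-classes* according to the restriction of $h_j$ to $I$. The *mean* of such a class is the average of the full vector $h_j$ over the class. The class is *heavy* if it has at least $\kappa|H|$ members, where $\kappa=\eta/(KN^{2\ell})$.

---

**Algorithm 2:** WindowSearch$(K,\varepsilon,\delta,\gamma,\ell)$

1. Call the oracle on $G$. Let $H$ consist of all hypotheses with $\max_jv\cdot h_j\ge\phi(\mathrm{opt}_v)-\eta$ for every $v\in G$.
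2. For every $I$, $j$ and heavy $(I,j)$-class, let $y$ be its mean and let $(\sigma,u)=$ Realize$(y,\eta)$.
   - If $u\cdot y\le\mathrm{opt}_u+\eta$, attach $\sigma$ to the class.
   - Otherwise, delete from $H$ every $h$ with $\max_{j'}u\cdot h_{j'}>\mathrm{opt}_u$, and restart step 2.
3. Choose $R=\lceil5(S+1)\eta^{-2}\ln d\rceil$ representatives from $H$ satisfying (8) in Appendix A.5.
4. Return $\pi_{e_1}$ and the policies attached to the heavy classes that contain a representative.

---

**Theorem 3.9.** *Let $\gamma\in(0,1)$. On every $(K,\varepsilon,\delta)$-instance, WindowSearch returns an $(\varepsilon,\delta+\gamma)$-approximate portfolio of size at most $(Cd/\ell)^S\ln d$. It makes $d^{O(S)}(2/\gamma)^{O(\ell)}$ calls. Here $S=O(\gamma^{-2}\log K)$, and all constants are absolute.*

**Corollary 3.10 (Calls versus size).** *Fix $\delta\in(0,1/3]$ and $c\in(1,2)$. Let $M(d,K,Q)$ be the least size with which an algorithm making $Q$ calls can guarantee additive gap $c\delta$, with probability at least $1/2$, on every $(K,0,\delta)$-instance. There is a constant $C_0$ such that, for all large $d$ and all $K\ge2$ and $Q$ with $d^{C_0\ln K}\le Q\le e^{d/\ln d}$,*
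$$M(d,K,Q)=\left(\frac d{\ln Q}\right)^{\Theta(\log K)}.$$
*The constants depend only on $\delta$ and $c$.*

## 4 Conclusion

With many rewards, black-box fine-tuning can match the best portfolio of a given size up to a factor of two. Doing better takes exponentially many runs or a larger portfolio, and the required size depends on the number of runs only through its logarithm. The results are worst-case and asymptotic in $d$. We have not determined the constants in the exponents, or whether the fitting step can be made computationally efficient.

## Appendix A: Omitted proofs

We use Hoeffding's lemma: a random variable $X$ taking values in an interval of length $B$ satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2B^2/8}$. In particular, let $v$ be the empirical distribution of $S$ independent draws from $w$. For every fixed flat $x$,
$$\mathbb Ee^{\lambda(v-w)\cdot x}\le e^{\lambda^2/(8S)}.\tag{4}$$
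If possibly dependent variables $Z_1,\dots,Z_K$ each satisfy $\mathbb Ee^{\lambda Z_j}\le e^{\lambda^2/(8S)}$ for all $\lambda>0$, Jensen's inequality gives
$$\mathbb E\max_jZ_j\le\inf_{\lambda>0}\left(\frac{\ln K}\lambda+\frac\lambda{8S}\right)=\sqrt{\frac{\ln K}{2S}}\le\eta.\tag{5}$$

### A.1 Rounding and realization

**Proof of Lemma 3.3.** Suppose $x_1$ maximizes $w\cdot x_j$. Then $w$ lies in the polytope
$$\{u\in\Delta_d:u\cdot x_1\ge u\cdot x_j\text{ for }j=2,\dots,K\}.$$
A vertex of this polytope has $d$ linearly independent tight constraints. All but at most $K$ of them have the form $u_i=0$, so the vertex has at most $K$ nonzero coordinates.

Choose a random vertex $u$ with $\mathbb Eu=w$. Let $v$ be the empirical distribution of $S$ independent draws from $u$. Then $v\in G_K$ and $\mathbb Ev=w$. Applying (4) and (5) conditionally on $u$,
$$\mathbb E\max_jv\cdot x_j\le\mathbb E\max_ju\cdot x_j+\eta=\mathbb E\,u\cdot x_1+\eta=w\cdot x_1+\eta.\qquad\square$$

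**Proof of Lemma 3.4.** The coordinates of $x_t$ lie in an interval of length $2$, so
$$\ln\sum_iw_{t,i}e^{-\eta x_{t,i}}\le-\eta\,w_t\cdot x_t+\eta^2/2.$$
Summed over $t$, the left side telescopes to $\ln\big(\frac1d\sum_ie^{-\eta\sum_tx_{t,i}}\big)$. Hence, for every $i$,
$$\frac1T\sum_tx_{t,i}\ge\frac1T\sum_tw_t\cdot x_t-\frac\eta2-\frac{\ln d}{\eta T}\ge\min_t(\mathrm{opt}_{w_t}-w_t\cdot q)-\eta.$$
The left side is at most $a_i(\sigma)-q_i$, which proves (2).

Now let $f=\beta\,\mathrm{KL}(\cdot\|\pi_{\rm ref})$. Taking the inner product of (2) with $u$ gives $J_u(\sigma)\ge\mathrm{opt}_u-\eta$. Put $\nu=(\sigma+\pi_u)/2$ and $D=\|r(\sigma)-r(\pi_u)\|_\infty$. Pinsker's inequality, applied to the joint laws of prompt and response, gives
$$\frac{f(\sigma)+f(\pi_u)}2-f(\nu)=\frac\beta2\big(\mathrm{KL}(\sigma\|\nu)+\mathrm{KL}(\pi_u\|\nu)\big)\ge\frac{\beta D^2}2.$$
Thus $\mathrm{opt}_u\ge J_u(\nu)\ge\mathrm{opt}_u-\eta/2+\beta D^2/2$, and so $D\le\sqrt{\eta/\beta}$.

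The vector $a(\pi_u)-a(\sigma)$ has nonnegative inner product with $u$, and its coordinates differ by at most $2D$. Every coordinate is therefore at least $-2D$. $\square$

### A.2 Proof of Theorem 3.2

The vectors $p_j$ from (1) are feasible in step 2 with error $\delta$. By compactness the minimum exists, and $\hat\delta\le\delta$. Fix $w\in\Delta_d$.

*Step 1: the fitted vectors serve $w$.* Apply Lemma 3.3 to $q_1,\dots,q_K$. Since $\phi$ is affine and nondecreasing, and $\mathrm{opt}$ is convex,
$$\max_jw\cdot q_j\ge\mathbb E\max_jv\cdot q_j-\eta\ge\mathbb E\,\phi(\mathrm{opt}_v)-\eta\ge\phi(\mathrm{opt}_w)-\eta.$$

*Step 2: the fitted vectors are nearly achievable.* Apply Lemma 3.3 to $p_1,\dots,p_K$, obtaining another random vector $v'$. For every $j$, the fitting constraints and (1) give
$$\phi(w\cdot q_j)=\mathbb E\,\phi(v'\cdot q_j)\le\mathbb E\,\phi(\mathrm{opt}_{v'})\le\mathbb E\max_{j'}v'\cdot p_{j'}\le\mathrm{opt}_w+\eta.$$

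*Step 3.* Step 2 holds for every weight vector. At $u_j$ it reads $\mathrm{opt}_{u_j}-(1-\varepsilon)u_j\cdot q_j\ge-\delta-\eta$. By (2),
$$a(\sigma_j)\ge(1-\varepsilon)q_j-(\delta+2\eta)\mathbf 1.$$
Combining this with Step 1,
$$\max_jJ_w(\sigma_j)\ge\phi\big(\max_jw\cdot q_j\big)-2\eta\ge\phi(\phi(\mathrm{opt}_w))-3\eta.$$
The number of calls is $|G_K|+KT$. $\square$

### A.3 Proofs of Theorem 3.6 and Proposition 3.8

Both hard instances have one prompt and finitely many responses, each with a reward vector in $[0,1]^d$. The class $\Pi$ consists of all distributions on responses, and $f=0$. Some responses are fixed and *public*. The others are random and *hidden*.

Let $\mathrm{pub}_w$ be the best value of a public response. Call $w$ *revealing* if $\mathrm{opt}_w>\mathrm{pub}_w$. At a weight vector that is not revealing, the oracle returns the first optimal public response in a fixed order. We write $w(A)=\sum_{i\in A}w_i$.

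We prove the bounds for a more permissive output rule. An algorithm may output arbitrary vectors $x$, and each is credited with value $w\cdot x$. A run can succeed only if every output vector is dominated by the profile of some policy. Call $x$ *public* if $w\cdot x\le\mathrm{pub}_w$ for all $w$.

**Lemma A.1.** *Suppose each fixed $w$ is revealing with probability at most $p$. If an algorithm with $Q$ calls succeeds with probability greater than $(Q+1)p$, then some successful run outputs only public vectors.*

*Proof.* Fix the algorithm's random bits and simulate it with the public responses alone. This determines at most $Q$ queries and an output, independently of the hidden responses. If some output vector $x$ is not public, append one query $w$ with $w\cdot x>\mathrm{pub}_w$.

With probability at least $1-(Q+1)p$, none of these queries is revealing. The real run then coincides with the simulation. If a query was appended, then $w\cdot x>\mathrm{opt}_w$, and the run fails. Success with a nonpublic output therefore has probability at most $(Q+1)p$. $\square$

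**Proof of Theorem 3.6.** Put
$$\zeta=\theta/4,\qquad m=b+\zeta,\qquad\Lambda=\ln(4K(Q+1)),\qquad L=\lceil\Lambda/(2\zeta^2)\rceil.$$
We may assume $\theta^4d>1400\Lambda$, since otherwise (3) is trivial. Then $s\le L\le\Lambda/\zeta^2\le d$. Also,
$$\theta\le\alpha-\phi(\alpha)=(1-\varepsilon)(1-\alpha),$$
so $\alpha+\zeta\le1$. Finally, $\alpha/k\le m\le\alpha$, so $\alpha':=(km-\alpha)/(k-1)$ lies in $[0,\alpha]$.

*Construction.* Partition $[d]$ into blocks $B_1,\dots,B_s$, each of size at least $n=\lfloor d/s\rfloor\ge d/(2s)$. A *transversal* is a set containing one coordinate from each block. Give each coordinate $i$ an independent uniform color $\chi(i)\in[k]$. The responses are as follows.

- **Specialists** (public): $\mathbf 1_U$, for every transversal $U$.
- **Decoys** (public): $y^A=(m+\zeta)\mathbf 1+(\alpha-m)\mathbf 1_A$, for every $A\subseteq[d]$ with $|A|=L$.
- **Generalists** (hidden): $p^\tau$, for every $\tau\in[k]^s$. For $i\in B_j$, set $p^\tau_i=\alpha$ if $\chi(i)=\tau_j$, and $p^\tau_i=\alpha'$ otherwise.

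For fixed $\tau$, the coordinates of $p^\tau$ are independent with mean $m$. For fixed $\chi$, the average of $p^\tau$ over $\tau$ is $m\mathbf 1$.

*The generalists form a portfolio.* Fix $\chi$ and $w$. It suffices to show $\phi(w\cdot y)\le\max_\tau w\cdot p^\tau$ for every response $y$.

For a generalist this is immediate. For a specialist $\mathbf 1_U$, let $\tau$ list the colors of $U$. Then $\phi(w(U))\le\alpha\,w(U)\le w\cdot p^\tau$. For a decoy,
$$\phi(w\cdot y^A)\le\phi(\alpha+\zeta)\le b+\zeta=m\le\max_\tau w\cdot p^\tau.$$
Every coloring therefore gives a $(K,\varepsilon,\delta)$-instance.

*The generalists stay hidden.* Fix $w$, and let $A$ index its $L$ largest coordinates. Outside $A$ we have $w_i\le w(A)/L$, so
$$\sum_{i\notin A}w_i^2\le\frac{w(A)(1-w(A))}L\le\frac1{4L}.$$
Since $p_i^\tau\le\alpha$,
$$w\cdot p^\tau-w\cdot y^A\le\sum_{i\notin A}w_i(p_i^\tau-m)-\zeta.$$
Hoeffding's inequality and a union bound over $\tau$ give
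$$\Pr\Big[\max_\tau w\cdot p^\tau>\mathrm{pub}_w-\zeta/2\Big]\le Ke^{-2\zeta^2L}\le\frac1{4(Q+1)}.\tag{6}$$

For every transversal $U$, the weight vector $w_U=\mathbf 1_U/s$ has optimal value $1$. By Lemma A.1, there are at most $M$ public vectors such that each $w_U$ gets value at least $b+\theta=m+3\zeta$ from one of them.

*Each public vector serves few transversals.* Let $x$ be public, and let $D=\{i:x_i>m+2\zeta\}$. Suppose $|D|\ge L/\zeta$, and let $w$ be uniform on $D$. Every decoy then has value at most $m+2\zeta$, and every specialist has value at most $s/|D|\le\zeta$. This contradicts $\mathrm{pub}_w\ge w\cdot x>m+2\zeta$. Hence $|D|<L/\zeta$.

Since $x\le\mathbf 1$, we have $w_U\cdot x\le m+2\zeta+|U\cap D|/s$. So $x$ can serve $w_U$ only if $|U\cap D|\ge t:=\lceil\zeta s\rceil$. For a uniformly random transversal,
$$\Pr[|U\cap D|\ge t]\le\binom{|D|}tn^{-t}\le\left(\frac{e|D|}{tn}\right)^t\le\left(\frac{2e\Lambda}{\zeta^4d}\right)^t.\tag{7}$$
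The last step uses $|D|\le\Lambda/\zeta^3$ and $tn\ge\zeta d/2$.

All transversals are served, so $M$ times the right side of (7) is at least $1$. Since $2e\cdot4^4<1400$, this is (3). $\square$

**Proof of Proposition 3.8.** Partition $[d]$ into $4t$ blocks $B_j$, each of size at least $d/(8t)$. The public responses are the indicator vectors of unions of $t$ blocks. The only hidden response is $\mathbf 1_U$, for a uniformly random transversal $U$. There are $\binom{4t}t+1\le K$ responses, so this is a $(K,0,0)$-instance.

Fix $w$ and put $X_j=w(U\cap B_j)/w(B_j)$, with $0/0=0$. These variables are independent and lie in $[0,1]$, and their sum has mean at most $32t^2/d$. If $\sum_jX_j\le t$, then $w(U)=\sum_jX_jw(B_j)$ is at most the weight of the $t$ heaviest blocks, which is $\mathrm{pub}_w$. By the Chernoff bound, $w$ is therefore revealing with probability at most $(32et/d)^t\le(87t/d)^t$.

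The uniform weight vector on $U$ has optimal value $1$ and public value $1/4$. No run with only public outputs can succeed, and Lemma A.1 gives the claim. $\square$

### A.4 Proof of Corollary 3.7

The lower bound is Theorem 3.6 with $k=M=K$, $s=1$, $\varepsilon=1-\rho$ and $\delta=0$.

For the upper bound, query $e_1,\dots,e_d$. Discard every reward with $\mathrm{opt}_{e_i}=0$, and divide each remaining reward by $\mathrm{opt}_{e_i}$. Every new scalarization is a positive multiple of an old one, and every nonzero old one arises in this way. The oracle can thus be simulated, and multiplicative guarantees are unchanged. Expected rewards remain in $[0,1]$, which is all that (2) and Theorem 3.2 use. Moreover, $\mathrm{opt}_w\ge\max_iw_i\ge1/d$.

If $\rho\ge1/K$, run FitPortfolio$(K,1-\rho,\gamma/d)$. Every $w$ receives at least
$$\rho^2\mathrm{opt}_w-\gamma/d\ge(\rho^2-\gamma)\mathrm{opt}_w.$$

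If $\rho<1/K$, apply (1) at each $e_i$. The uniform mixture of the $K$ benchmark policies has every reward at least $\rho/K$, so $\mathrm{opt}_u\ge\rho/K$ for all $u$. By (2), Realize$((\rho/K)\mathbf 1,\gamma/d)$ returns a policy of value at least $\rho/K-\gamma/d\ge(\rho/K-\gamma)\mathrm{opt}_w$. $\square$

### A.5 Proofs of Theorem 3.9 and Corollary 3.10

**Proof of Theorem 3.9.**

*Termination and number of calls.* Round the vectors in (1) down to multiples of $\eta$. They remain in $\mathcal F$ because $1/\eta$ is an integer. The resulting hypothesis passes step 1 and is never deleted, so $H$ is never empty.

Suppose a heavy $(I,j)$-class causes a restart. The quantity $u\cdot h_j-\mathrm{opt}_u$ is at most $1$, and its average over the class exceeds $\eta$. At least an $\eta$ fraction of the class is therefore deleted, and hence at least an $\eta\kappa$ fraction of $H$.

Initially $|H|\le N^{Kd}$, so there are at most $Kd\ln N/(\eta\kappa)$ restarts. Each pass uses Realize at most $(2ed/\ell)^SKN^{2\ell}$ times. Since $K\le e^S$, the total number of calls is $d^{O(S)}(2/\gamma)^{O(\ell)}$.

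From now on, $H$ denotes the final set of hypotheses. By (2), the policy attached to a heavy class with mean $y$ has profile at least $y-2\eta\mathbf 1$.

*Pruning.* For a sequence $\mathbf i\in[d]^S$, let $v(\mathbf i)\in G$ be its empirical distribution. Let $I(\mathbf i)$ be the union of the blocks that it meets. For $h\in H$, define:

- $y_j(h,\mathbf i)$, the mean of the $(I(\mathbf i),j)$-class of $h$;
- $j^*(h,\mathbf i)$, the first index maximizing $v(\mathbf i)\cdot h_j$;
- $z(h,\mathbf i)$, equal to $y_{j^*}(h,\mathbf i)$ if the corresponding class is heavy, and to $-2\cdot\mathbf 1$ otherwise.

Step 3 chooses representatives $h^{(1)},\dots,h^{(R)}$, with repetition allowed, such that
$$\frac1R\sum_{t=1}^Rz(h^{(t)},\mathbf i)\ge\mathbb E_{h\sim H}\,z(h,\mathbf i)-\eta\mathbf 1\qquad\text{for all }\mathbf i\in[d]^S,\tag{8}$$
where $h\sim H$ is uniform.

To see that they exist, sample them independently from $H$. Condition (8) consists of $d^{S+1}$ scalar inequalities for variables in $[-2,1]$. By Hoeffding's inequality, each fails with probability at most $e^{-2R\eta^2/9}<d^{-(S+1)}$. Exhaustive search finds suitable representatives without any calls.

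*Size.* Each representative lies in one class for each pair $(I,j)$. The output $P$ therefore has size at most $1+RK(2ed/\ell)^S$. Since $\eta^{-2}\le3S$ and $K\le e^S$, this is at most $(Cd/\ell)^S\ln d$ for an absolute constant $C$.

*Approximation guarantee.* Fix $w\in\Delta_d$. Draw the entries of $\mathbf i$ independently from $w$, and independently draw $h\sim H$. Write $v$, $y_j$, $j^*$ and $z$ for the resulting random objects.

For every representative and every sequence $\mathbf i$, the vector $z(h^{(t)},\mathbf i)-2\eta\mathbf 1$ is dominated by the profile of a member of $P$. When the class is not heavy, this member is $\pi_{e_1}$, whose profile is at least $-\mathbf 1$. Averaging and using (8),
$$\max_{\pi\in P}J_w(\pi)\ge\mathbb E\,w\cdot z-3\eta.$$
Given $\mathbf i$, the probability that one of the $K$ classes of $h$ for the window $I(\mathbf i)$ is not heavy is at most $KN^{2\ell}\kappa=\eta$. All vectors involved lie in $[-2,1]^d$, so
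$$\max_{\pi\in P}J_w(\pi)\ge\mathbb E\,w\cdot y_{j^*}-6\eta.\tag{9}$$

The vectors $y_j$ and $h_j$ agree on $I(\mathbf i)$, which contains the support of $v$. Step 1 of the algorithm and the convexity of $\mathrm{opt}$ give
$$\mathbb E\,v\cdot y_{j^*}=\mathbb E\max_jv\cdot h_j\ge\mathbb E\,\phi(\mathrm{opt}_v)-\eta\ge\phi(\mathrm{opt}_w)-\eta.\tag{10}$$

It remains to replace $v$ by $w$. We cannot apply (4) to $y_j$ directly, because $y_j$ depends on the sample. However, for fixed $\mathbf i$, the vector $y_j$ is the conditional expectation of $h_j$ given its restriction to $I(\mathbf i)$. Jensen's inequality gives
$$\mathbb E_h\,e^{\lambda(v-w)\cdot y_j}\le\mathbb E_h\,e^{\lambda(v-w)\cdot h_j}.$$
Now average over $\mathbf i$. Since $h_j$ is flat and independent of $\mathbf i$, (4) bounds the right side by $e^{\lambda^2/(8S)}$. By (5),
$$\mathbb E\,(v-w)\cdot y_{j^*}\le\mathbb E\max_j\,(v-w)\cdot y_j\le\eta.$$
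Together with (9) and (10), this yields
$$\max_{\pi\in P}J_w(\pi)\ge\phi(\mathrm{opt}_w)-8\eta\ge\phi(\mathrm{opt}_w)-\gamma.\qquad\square$$

**Proof of Corollary 3.10.** Put $X=d/\ln Q$, so that $X\ge\ln d$.

For the upper bound, take $\gamma=(c-1)\delta$. WindowSearch makes at most $d^{C_1\ln K}e^{C_1\ell}$ calls, for a constant $C_1\ge1$ depending on $\gamma$. Set $C_0=2C_1$ and $\ell=\lfloor\ln Q/C_0\rfloor$. For large $d$ we have $S\le\ell\le d$, and the number of calls is at most $Q$. The size is at most $(O(X))^S\ln d=X^{O(\log K)}$.

For the lower bound, apply Theorem 3.6 with $\varepsilon=0$, $k=2$, $s=\lfloor\log_2K\rfloor$ and $\theta=(2-c)\delta$. For large $d$ we have $K\le Q$ and $\ln(4K(Q+1))\le3\ln Q$. The base in (3) is then at least $\theta^4X/4200\ge\sqrt X$, and the exponent is $\Omega(\log K)$. $\square$

### A.6 The lower bound under KL regularization

Take the construction of Theorem 3.6 with $\varepsilon=0$, $\delta\le1/3$ and $k=2$, and let $\mathcal Y$ be its set of responses. Fix $0<\xi\le\zeta/2$. Let $\pi_{\rm ref}$ be uniform on $\mathcal Y$. Let $\Pi$ consist of the policies $(1-\xi)\nu+\xi\pi_{\rm ref}$, where $\nu$ is any distribution on $\mathcal Y$. Let $f=\beta\,\mathrm{KL}(\cdot\|\pi_{\rm ref})$, with
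$$0<\beta\le\xi/\ln(|\mathcal Y|/\xi).$$

Then $0\le f\le\xi$, and $J_w((1-\xi)\nu+\xi\pi_{\rm ref})-w\cdot r(\nu)$ lies in $[-2\xi,\xi]$. Corresponding portfolios in the two instances thus have additive gaps within $3\xi$ of each other. In particular, the new instance is a $(K,0,\delta+3\xi)$-instance.

By the first-order optimality conditions, the exact optimum is
$$\pi_w(y)=\max\{\xi/|\mathcal Y|,\ e^{w\cdot y/\beta}/Z\}$$
for a normalizer $Z$. Since no probability exceeds $1$, we have $Z\ge e^{\mathrm{pub}_w/\beta}$. Outside the event in (6), every generalist satisfies
$$e^{w\cdot p^\tau/\beta}/Z\le e^{-\xi/\beta}\le\xi/|\mathcal Y|,$$
and so receives exactly the minimum probability. The generalists average to $m\mathbf 1$. Hence neither $\pi_w$ nor its profile depends on $\chi$, and the corresponding $\nu$ is supported on public responses.

By the simulation in Lemma A.1, with probability at least $3/4$ this holds for all the policies an algorithm receives, and so for all their mixtures. The counting argument (7) now applies unchanged. Thus (3) holds for every algorithm that achieves gap $2\delta-\theta-3\xi$ on these instances with probability at least $1/2$.

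Since $\ln|\mathcal Y|=O(L\log d)$, for fixed $\theta$ and $\xi$ this covers all $\beta$ up to order $1/(\log(KQ)\log d)$. We make no lower-bound claim for constant $\beta$.
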